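\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\m A}\newcommand{\I}{\m I}\newcommand{\M}{\m M}\newcommand{\W}{\m W}
\newcommand{\X}{\m X}\newcommand{\Y}{\m Y}\newcommand{\R}{\m R}\newcommand{\G}{\m G}
\newcommand{\Gam}{\boldsymbol\Gamma}\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Sig}{\boldsymbol\Sigma}\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\bPi}{\boldsymbol\Pi}\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\io}{\boldsymbol\iota}\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathrm E}\newcommand{\Var}{\mathrm{Var}}\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Separating Endogenous from Contextual Peer Effects without Network Data}}
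\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing network-free tests for peer effects cannot say whether individuals respond to their peers' outcomes or to their peers' characteristics. This paper determines how long a panel must be to answer that question. The model is linear, with $n$ individuals, $T$ periods, two-way fixed effects, and dyad-specific endogenous and contextual coefficient matrices of bounded spectral norm. The errors are independent and possibly heteroskedastic, and the covariate is serially independent. If there are time effects, the endogenous matrix $\A$ has equal row sums. When the covariance matrix of the covariate is known, as in an experiment, we give a test of $\A=\m 0$ that is asymptotically standard normal whatever the contextual effects are. It needs no exclusion restriction and no sparsity. For $T\le n$ it detects nonnegative $\A$ once $\|\A\|_F\gg n/T$, and no test improves on this rate uniformly. Hence such effects can be detected at every fixed per capita strength if and only if $T/\sqrt n\to\infty$. When the covariance matrix is unknown, the necessary and sufficient length rises to $n^{1-o(1)}$. With homoskedastic errors and a standardized, uncorrelated covariate, $\sqrt n$ is also the threshold for detecting contextual effects in the presence of unknown endogenous effects.
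\end{abstract}

\section{Introduction}

A researcher who finds peer effects usually wants to know which kind they are. If individuals respond to the outcomes of their peers (\emph{endogenous} effects), a policy is amplified by feedback. If they respond only to the characteristics of their peers (\emph{contextual} effects), it is not (Manski, 1993). The standard way of telling the two apart uses the observed network (Bramoull\'e et al., 2009), but the network is often unobserved.

Several papers estimate social interactions without data on links. They rely on sparsity (Manresa, 2016), on many small networks (Lewbel et al., 2023), or on a long panel in which both effects travel through one common network (de Paula et al., 2025). Jung and Liu (2023) instead give every dyad its own coefficient and test that all coefficients vanish, using an Anderson-Rubin statistic that requires $T>n$. Boot and Juodis (2026) develop a test for fixed $T$. Cai, Li and Guo (2026) allow heteroskedasticity, two-way fixed effects and any relative growth of $n$ and $T$. In all three tests the null hypothesis excludes peer effects of both kinds, so a rejection does not reveal which kind is present. Jung and Liu (2023, Remark 3) trace this to a failure of identification in the conditional mean (Blume et al., 2015). They suggest that separate tests may be feasible if some covariate is known to have no contextual effect, and leave the question open.

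This paper constructs separate tests without such an exclusion restriction, and finds the panel length that any test needs. We assume that the errors are independent once the fixed effects are removed, that the covariate is serially independent, and that the coefficient matrices have bounded spectral norm. If time effects are present, the endogenous matrix $\A$ has equal row sums. There are three findings.

\begin{enumerate}
\item Suppose the cross-sectional covariance matrix of the covariate is known. Then $\A=\m 0$ can be tested with normal critical values, treating all $n(n-1)$ contextual coefficients as nuisance parameters (Proposition \ref{p1}). For $T\le n$ and nonnegative $\A$, the minimax detection boundary is $\|\A\|_F\asymp n/T$, and the test attains it (Proposition \ref{p2}). At a fixed per capita strength $\|\A\|_F^2/n$, the critical panel length is $\sqrt n$. This is far too short to run the regression of even one outcome on all covariates.
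\item If that covariance matrix is unknown, the critical length for a small per capita strength $\delta$ is $n^{1-\Theta(1/\log(1/\delta))}$ (Proposition \ref{p3}). Randomizing the covariate therefore cuts the required length from almost $n$ to $\sqrt n$.
\item With homoskedastic errors and a standardized, uncorrelated covariate, the reverse problem of detecting contextual effects under unknown $\A$ also has critical length $\sqrt n$ (Proposition \ref{p4}).
\end{enumerate}

The source of identification is not new. Endogenous effects transmit idiosyncratic shocks and contextual effects do not. Restrictions on second moments are used with known groups or networks by Graham (2008), Rose (2017) and Zeng (2026). When $T$ is much larger than $n$, one could regress each outcome on all covariates and apply the test of Breusch and Pagan (1980) to the residuals. When $T\le n$ those residuals are identically zero.

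The paper is also related to the estimation of the noise variance in a single dense regression (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). There too, a square-root sample size appears for known designs and a nearly linear one for unknown designs. We borrow the moment estimators of that literature and the polynomial expansion of Kong and Valiant. Its lower bounds do not carry over, because a panel has $n$ equations to pool. Indeed, with a known design and a known network, pooling can make any diverging $T$ sufficient (Remark \ref{r3}). The $\sqrt n$ barrier here comes from not knowing the network. We prove it by a reduction to the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). The other two lower bounds use a coupling of random rotations.

Section \ref{s2} presents the model and the test for endogenous effects. Section \ref{s3} derives the required panel length, Section \ref{s4} treats contextual effects, and Section \ref{s5} concludes. All proofs are in the Appendix.

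We write $\|\X\|$ and $\|\X\|_F$ for the spectral and Frobenius norms, $\ip\X\Y=\tr(\X'\Y)$, and $\X^\circ$ for $\X$ with its diagonal set to zero. Inequalities between matrices are entrywise, and $\io$ is a vector of ones. A \emph{matching matrix} is a symmetric zero-one matrix with zero diagonal and at most one nonzero entry in each row.

\section{Test for Endogenous Peer Effects}\label{s2}

The outcomes of $n$ individuals in period $t=1,\dots,T$ satisfy
\begin{equation}\label{model}
\m y_t=\A\m y_t+\beta\m x_t+\Gam\m x_t+\boldsymbol\xi+\eta_t\io+\m u_t .
\end{equation}
The unknown, nonrandom matrices $\A$ and $\Gam$ have zero diagonals and collect the endogenous and contextual effects. They need not be related to each other. The terms $\boldsymbol\xi$ and $\eta_t$ are individual and time effects. Put $\M=(\I-\A)^{-1}$ and $\m B=\beta\I+\Gam$. We fix a constant $\kappa\ge10$ and maintain the following assumptions.

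\begin{description}
\item[Assumption 1] $\m x_t=\boldsymbol\mu+\Lam^{1/2}\m z_t$ and $u_{it}=\sigma_{it}\epsilon_{it}$. All the $z_{it}$ and $\epsilon_{it}$ are mutually independent, with mean zero, variance one and eighth moment at most $\kappa^8$. The constants $\sigma_{it}^2$ and the eigenvalues of $\Lam$ lie in $[1/\kappa,\kappa]$.
\item[Assumption 2] The spectral radius of $\A$ is less than one, and $|\beta|,\|\Gam\|,\|\A\|,\|\M\|\le\kappa$.
\item[Assumption 3] Either the rows of $\A$ have a common sum, or $\eta_t$ does not vary with $t$.
\end{description}

Assumption 3 holds when $\A=\m0$ and when $\A$ is a multiple of a row-normalized adjacency matrix. The fixed effects are otherwise arbitrary. In this section $\Lam$ is known, as it is when $x_{it}$ is a treatment randomized afresh in each period. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$.

To remove the individual effects, let $\dot{\m y}_s=(\m y_{2s}-\m y_{2s-1})/\sqrt2$ for $s\le T/2$. Define $\dot{\m x}_s$, $\dot{\m u}_s$ and $\dot{\m z}_s=\Lam^{-1/2}\dot{\m x}_s$ in the same way. By Assumption 3, $\dot{\m y}_s$ differs by a multiple of $\io$ from
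\begin{equation}\label{rf}
\m v_s=\bPi\dot{\m z}_s+\M\dot{\m u}_s,\qquad \bPi=\M\m B\Lam^{1/2}.
\end{equation}
Under $H_0:\A=\m0$, the matrix $\Var(\m v_s)-\bPi\bPi'$ is diagonal whatever $\Gam$ is. Although $\bPi$ cannot be estimated consistently in a short panel, $\bPi\bPi'$ can be estimated without bias. A \emph{block} of size $S$ is a pair of disjoint sets $F,F^*$, each containing $S$ of the indices $s$. For a block, define
\begin{equation}\label{sighat}
\widehat\Sig=\frac1S\sum_{s\in F}\dot{\m y}_s\dot{\m y}_s'-\widehat{\m Q},\qquad
\widehat{\m Q}=\Big(\frac1S\sum_{s\in F}\dot{\m y}_s\dot{\m z}_s'\Big)\Big(\frac1S\sum_{s\in F^*}\dot{\m y}_s\dot{\m z}_s'\Big)'.
\end{equation}

Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums, and let $\cP$ be the orthogonal projection onto $\mathcal S$. This is symmetrization followed by the U-centering of Sz\'ekely and Rizzo (2014). It annihilates diagonal matrices and matrices of the form $\m a\io'$ or $\io\m a'$. It therefore removes the error variances and the time effects at once.

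Choose an integer $1\le K\le T/8$ and form disjoint blocks $b=0,1,\dots,K$. Block $0$ has size $\lfloor T/8\rfloor$ and the others have size $\lfloor T/(8K)\rfloor$. Block $0$ supplies a candidate network $\widehat{\m D}=\cP\widehat\Sig_0$, which is replaced by a fixed nonzero element of $\mathcal S$ if it vanishes. The remaining blocks test for dependence along that network:
\begin{equation}\label{stat}
\mathcal T=\frac{\sum_{b=1}^KZ_b}{\big(\sum_{b=1}^KZ_b^2\big)^{1/2}},\qquad Z_b=\ip{\widehat{\m D}}{\widehat\Sig_b},
\end{equation}
with $0/0=0$. The test rejects for large $\mathcal T$.\footnote{Testing through an unbiased estimate of a squared Frobenius norm follows, among others, Cai and Ma (2013). Learning a direction on one subsample and studentizing on another follows Kim and Ramdas (2024). Studentizing across blocks follows Ibragimov and M\"uller (2010).}

\begin{proposition}\label{p1}
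Suppose Assumptions 1--3 hold, $\Lam$ is known and $n\ge4$. Let $\Phi$ be the standard normal distribution function.
\begin{enumerate}
\item[(i)] If $\A=\m0$, then $\sup_x|\Pr(\mathcal T\le x)-\Phi(x)|\le C/\sqrt K$.
\item[(ii)] If $\A\ge\m0$ and $\A\neq\m0$, then $\Pr(\mathcal T\le c\sqrt K)\le CK^2(1+n/T)^2/\|\A\|_F^2$.
\end{enumerate}
\end{proposition}

When $K\to\infty$, however slowly, normal critical values are thus valid uniformly over the contextual effects, with no condition on the relative size of $n$ and $T$.

\begin{remark}[Power]
For $K$ growing slowly enough, the test is consistent whenever $\|\A\|_F/(1+n/T)\to\infty$. For example, suppose each individual has $d$ peers with coefficient $\rho/d>0$ on each, so that $\|\A\|_F=\rho\sqrt{n/d}$. For $T\le n$ the condition becomes $\rho T/\sqrt{nd}\to\infty$. $\blacksquare$
\end{remark}

\begin{remark}[Correlated effects and signs]
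Correlated shocks beyond the fixed effects would be read by the test as endogenous effects. Some restriction on them is unavoidable. If $\A=\rho\W$, where the matching matrix $\W$ pairs everyone, and $\Gam=\m0$, then $\M\m B=\beta(\I+\rho\W)/(1-\rho^2)$. The same reduced form arises from contextual effects alone with errors correlated within pairs. The sign restriction in part (ii) prevents cancellation: for two individuals with coefficients $\rho$ and $-\rho$ on each other, $\M\M'$ is diagonal. $\blacksquare$
\end{remark}

\section{The Required Panel Length}\label{s3}

Let $n\to\infty$, with $T$ depending on $n$. Two hypotheses are \emph{separable} if, for some sequence of tests, both worst-case error probabilities tend to zero. They are \emph{indistinguishable} if, for every sequence of tests, the sum of these probabilities is at least $1-o(1)$. Worst cases are taken over all processes that satisfy Assumptions 1--3 and any further stated restrictions. Define
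\[
H_1(a):\quad \A\ge\m0,\quad \|\A\|_F\ge a .
\]

\subsection{Known Covariance of the Covariate}

\begin{proposition}\label{p2}
Suppose $\Lam$ is known. There is $c_0>0$, depending only on $\kappa$, such that the following holds for $T\le n$ and $0<a_n\le c_0\sqrt n$. The hypotheses $H_0$ and $H_1(a_n)$ are separable if and only if $a_nT/n\to\infty$, and they are indistinguishable if $a_nT/n\to0$. In particular, for fixed $0<\delta\le c_0^2$, $H_0$ and $H_1(\sqrt{\delta n})$ are separable if and only if $T/\sqrt n\to\infty$.

The impossibility statements hold for each covariate distribution allowed by Assumption 1. They remain true if $\beta$ is known, the errors are Gaussian, there are no time effects, and $\A$ is a multiple of a matching matrix.
\end{proposition}

The intuition is that contextual effects can hide endogenous ones. Let two individuals reinforce each other's outcomes, and let their responses to other people's covariates be negatively correlated by just enough to leave their outcomes uncorrelated. Given the covariates, the cancellation is imperfect only because the $T\times T$ Gram matrix of the standardized covariates differs from the identity. That difference has Frobenius norm of order $T/\sqrt n$.

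\begin{remark}[The value of network data]\label{r3}
Suppose $\A=\rho\W$ for a \emph{known} matching matrix $\W$ that pairs everyone, while $\Gam$ is unknown. By Lemmas \ref{l1} and \ref{l2}, $n^{-1}\ip{\cP\W}{\widehat\Sig_0}$ has standard deviation at most $C(T^{-1}+(nT)^{-1/2})$. Its mean is zero if $\rho=0$ and at least $c\rho-C/n$ if $\rho>0$. Any diverging $T$ then detects a fixed $\rho>0$. Not knowing who is paired with whom raises the requirement to $T/\sqrt n\to\infty$. $\blacksquare$
\end{remark}

\subsection{Unknown Covariance of the Covariate}

In observational data, the covariates may be correlated across individuals in an unknown way. This changes the answer.

\begin{proposition}\label{p3}
Suppose $\Lam$ is unknown, and fix $0<\delta\le30^{-3}$.
\begin{enumerate}
\item[(i)] If $T\ge n^{1-c/\log(1/\delta)}$, then $H_0$ and $H_1(\sqrt{\delta n})$ are separable.
\item[(ii)] If $T\le n^{1-C/\log(1/\delta)}$, they are indistinguishable. This remains true if all variables are Gaussian and $\A$ is a multiple of a known matching matrix.
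\end{enumerate}
Hence they are separable for every fixed $\delta>0$ if and only if $\liminf\log T/\log n\ge1$.
\end{proposition}

\section{Test for Contextual Peer Effects}\label{s4}

We now test $\Gam=\m0$, treating $\A$ as a nuisance parameter whose entries may have either sign. We strengthen Assumption 1 as follows.

\begin{description}
\item[Assumption 1'] Assumption 1 holds with $\Lam=\I$ and $\sigma_{it}=\sigma$ for an unknown $\sigma$.
\end{description}

The explained and unexplained parts of $\Var(\m v_s)$ are now $\m Q=\M\m B\m B'\M'$ and $\Sig=\sigma^2\M\M'$. Without contextual effects, covariates and shocks spread through the network in the same way, so $\m Q$ is proportional to $\Sig$. We measure the strength of contextual effects by $\Delta_\Gamma=\|(\m B\m B')^\circ\|_F$. If $\beta>0$ and $\Gam\ge\m0$, then $\Delta_\Gamma\ge\beta\|\Gam\|_F$.

Let $\m J=\I-\io\io'/n$ and $[\X,\Y]=n^{-1}\ip{\m J\X\m J}{\Y}$. Compute (\ref{sighat}) on two disjoint blocks of size $\lfloor T/8\rfloor$, and reject for large values of
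\[
\widehat d=[\widehat{\m Q}_1,\widehat{\m Q}_2]-[\widehat{\m Q}_1,\widehat\Sig_2]^2\big/[\widehat\Sig_1,\widehat\Sig_2].
\]

\begin{proposition}\label{p4}
Suppose Assumptions 1', 2 and 3 hold, and consider the hypotheses $\Gam=\m0$ and $\Delta_\Gamma^2\ge\delta n$.
\begin{enumerate}
\item[(i)] If $T/\sqrt n\to\infty$, then for every fixed $\delta>0$ they are separated by the test that rejects when $\widehat d>c\delta$.
\item[(ii)] If $T/\sqrt n$ stays bounded as $n\to\infty$ through multiples of four, then for some fixed $\delta>0$ they are not separable.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{s5}

With independent errors, endogenous and contextual peer effects can be told apart without network data and without an exclusion restriction. Under Assumptions 1--3, detecting nonnegative endogenous effects takes about $\sqrt n$ periods when the covariate is randomized, and almost $n$ periods when its covariance matrix is unknown.

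These are worst-case statements. The least favorable nuisance matrices in our proofs are dense and have entries of both signs, so shorter panels may suffice if those matrices are known to be sparse. The tests split the sample, and we have neither optimized their constants nor studied them by simulation. Serially dependent errors and unobserved common factors are not covered.

\appendix
\numberwithin{equation}{section}
\section{Auxiliary Lemmas}

Every statistic below is unchanged when a multiple of $\io$ is added to $\dot{\m y}_s$. In analyzing them we therefore replace $\dot{\m y}_s$ by $\m v_s$. Then $\E\widehat{\m Q}=\bPi\bPi'$ and $\E\widehat\Sig=\M\Om\M'$, where $\Om=S^{-1}\sum_{s\in F}\Var(\dot{\m u}_s)$ is diagonal with entries in $[1/\kappa,\kappa]$.

For a random $n\times n$ matrix $\X$, let $\nu(\X)=\sup\|\ip{\m H}{\X-\E\X}\|_{L^4}$, with the supremum over nonrandom $\m H$ with $\|\m H\|_F=1$. The function $\nu$ is subadditive and invariant under transposition.

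\begin{lemma}\label{l1}
\emph{(a)} If each of $\m a_s$ and $\m b_s$ is one of $\m v_s,\dot{\m z}_s,\dot{\m x}_s$, then $\nu(|F|^{-1}\sum_{s\in F}\m a_s\m b_s')\le C|F|^{-1/2}$.

\emph{(b)} If $\X$ and $\Y$ are independent, then
\[
\nu(\X\Y)\le\nu(\X)\|\E\Y\|+\|\E\X\|\nu(\Y)+\sqrt n\,\nu(\X)\nu(\Y).
\]
Thus $\|\E\X\|+\sqrt n\,\nu(\X)$ is submultiplicative over independent matrices.

\emph{(c)} If $\X$ and $\Y$ are independent and $\mathcal Q$ is an orthogonal projection on the space of matrices, then
\[
\Var\ip{\mathcal Q\X}{\Y}\le\nu(\X)^2\|\mathcal Q\E\Y\|_F^2+\nu(\Y)^2\|\mathcal Q\E\X\|_F^2+n^2\nu(\X)^2\nu(\Y)^2 .
\]
\end{lemma}

\begin{proof}
(a) Let $\boldsymbol\zeta_s$ stack $\dot{\m z}_s$ and $\dot{\m u}_s$. Its coordinates are independent and centered, with bounded eighth moments. By Assumptions 1 and 2, $\m a_s'\m H\m b_s=\boldsymbol\zeta_s'\m H^*\boldsymbol\zeta_s$ with $\|\m H^*\|_F\le C\|\m H\|_F$. We use two inequalities of Whittle (1960). First, such a quadratic form, once centered, has $L^4$ norm at most $C\|\m H^*\|_F$. Second, $\|\sum_s\omega_s\|_{L^4}^2\le C\sum_s\|\omega_s\|_{L^4}^2$ for independent centered $\omega_s$. Together they give the claim.

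(b) Let tildes denote centered matrices. Then $\X\Y-\E(\X\Y)=\widetilde\X\,\E\Y+(\E\X)\widetilde\Y+\widetilde\X\widetilde\Y$. The first two terms give the first two terms of the bound. For the third, conditioning on $\Y$ shows that $\ip{\m H}{\widetilde\X\widetilde\Y}=\ip{\m H\widetilde\Y'}{\widetilde\X}$ has $L^4$ norm at most $\nu(\X)\big\|\|\m H\widetilde\Y'\|_F\big\|_{L^4}$. By Minkowski's inequality,
\[
\big\|\|\m H\widetilde\Y'\|_F\big\|_{L^4}^2\le\sum_{i,j}\|(\m H\widetilde\Y')_{ij}\|_{L^4}^2\le n\,\nu(\Y)^2\|\m H\|_F^2 .
\]

(c) The centered inner product is the sum of the uncorrelated terms $\ip{\mathcal Q\E\Y}{\widetilde\X}$, $\ip{\mathcal Q\E\X}{\widetilde\Y}$ and $\ip{\mathcal Q\widetilde\X}{\widetilde\Y}$. For the last, condition on $\X$ and use $\E\|\widetilde\X\|_F^2\le n^2\nu(\X)^2$.
\end{proof}

By (a) and (b), a block of size $S$ satisfies
\begin{equation}\label{noise}
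\nu(\widehat{\m Q})^2+\nu(\widehat\Sig)^2\le Cw_S,\qquad w_S=1/S+n/S^2 .
\end{equation}

\begin{lemma}\label{l2}
Let $n\ge4$.

\emph{(a)} For symmetric $\X$ and $\Y$, $|\ip{\cP\X}{\cP\Y}-\ip{\X^\circ}{\Y^\circ}|\le16\|\X\|\|\Y\|$.

\emph{(b)} Let $\Sig_j=\M\Om_j\M'$ for $j=1,2$, with $\Om_j$ diagonal with entries in $[1/\kappa,\kappa]$, and let $\Delta=\|(\M\M')^\circ\|_F$. If $\A\ge\m0$, then
\[
\Delta\ge\|\A\|_F,\qquad\|\cP\Sig_j\|_F\le\kappa\Delta,\qquad\ip{\cP\Sig_1}{\cP\Sig_2}\ge\kappa^{-2}\Delta^2-C .
\]
\end{lemma}

\begin{proof}
(a) Among symmetric matrices with zero diagonal, the orthogonal complement of $\mathcal S$ consists of the matrices $\m N=(\m a\io'+\io\m a')^\circ$. They satisfy $\|\m N\|_F^2=2(n-2)\|\m a\|^2+2(\io'\m a)^2\ge n\|\m a\|^2$. Since $\|\X^\circ\|\le2\|\X\|$, we get $\ip{\X^\circ}{\m N}=2\m a'\X^\circ\io\le4\|\X\|\|\m N\|_F$. Hence $\|\X^\circ-\cP\X\|_F\le4\|\X\|$. Now use $\ip{\X^\circ}{\Y^\circ}-\ip{\cP\X}{\cP\Y}=\ip{\X^\circ-\cP\X}{\Y^\circ-\cP\Y}$.

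(b) We have $\M=\sum_{l\ge0}\A^l\ge\I+\A$. So $\M\M'\ge\A+\A'\geq\m 0$ and $\kappa^{-1}\M\M'\le\Sig_j\le\kappa\M\M'$ entrywise. The claims follow from these inequalities, $\cP\Sig_j=\cP\Sig_j^\circ$, and (a).
\end{proof}

The next lemma converts a reduced form into a structural form.

\begin{lemma}\label{l3}
Let $\W$ be a matching matrix, $0\le\rho\le1/2$ and $\tau=2\rho/(1+\rho^2)$.

\emph{(a)} The matrix $(\I-\rho\W)(\I+\tau\W)(\I-\rho\W)$ is diagonal. Its entries equal $(1-\rho^2)^2/(1+\rho^2)\in[0.45,1]$ for matched individuals and $1$ for the others.

\emph{(b)} Let $\m x_t$ satisfy Assumption 1, and let $\m y_t=(\beta\I+\bPsi)\m x_t+\m b+\m e_t$ with $\m b$ constant and $|\beta|\le\kappa$. Suppose the $\m e_t$ are i.i.d.\ $N(\m0,\varsigma^2(\I+\tau\W))$ and independent of the covariates, with $\varsigma^2\in[1,2]$. Suppose $\|\bPsi\|\le1$, and $\bPsi$ and $\W\bPsi$ have zero diagonals. Then (\ref{model}) and Assumptions 1--3 hold with $\A=\rho\W$ and $\eta_t=0$.
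\end{lemma}

\begin{proof}
On the matched coordinates $\W^2=\I$, so the product in (a) is $(1+\rho^2)(\I-\tau\W)(\I+\tau\W)=(1+\rho^2)(1-\tau^2)\I$. For (b), multiply by $\I-\A$. The errors $\m u_t=(\I-\A)\m e_t$ have independent Gaussian coordinates by (a). The matrix $\Gam=(\I-\A)\bPsi-\beta\A$ has zero diagonal and norm at most $3/2+\kappa/2\le\kappa$. Finally, $\|\M\|\le2$.
\end{proof}

The last lemma concerns groups of variables arranged in a ring, with neighboring groups sharing a Gaussian factor. It shows that a sign change on one link is hard to detect if the groups are observed after unknown rotations.

\begin{lemma}\label{l4}
Let $\G_0,\dots,\G_k$ be independent $m\times q$ matrices of independent standard normals, with $q<m$, and put $\G_{k+1}=\pm\G_0$. For $j=1,\dots,k+1$, let
\[
\m H_j=\G_{j-1}\m L_j+\G_j\m L_j^*+\m E_j .
\]
Here $\m L_j$ and $\m L_j^*$ are nonrandom. The $\m E_j$ have i.i.d.\ centered Gaussian rows and are independent of each other and of the $\G_j$. The row covariance of $\m E_{k+1}$ has smallest eigenvalue at least $\lambda>0$. Let $\m O_1,\dots,\m O_k$ be uniformly distributed orthogonal matrices, independent of each other and of everything else. Let $P_\pm$ be the law of $(\m O_1\m H_1,\dots,\m O_k\m H_k,\m H_{k+1})$. Then
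\[
\TV(P_+,P_-)^2\le\lambda^{-1}\|\m L_{k+1}\|^2\,mq\,(3q/m)^k .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\R$ be orthogonal and let $\m V$ be $m\times q$ with orthonormal columns. We claim that some orthogonal $\R^*$ satisfies $\R^*\m V=\R\m V$ and $\|\R^*-\I\|_F^2\le3\|(\R-\I)\m V\|_F^2$.

Partition $\R$ in an orthonormal basis that starts with the columns of $\m V$. Take a polar decomposition $\R_{22}=\m P\m U$, with $\m U$ orthogonal and $\m P$ symmetric with eigenvalues in $[0,1]$. Set $\R^*=\R\,\mathrm{diag}(\I,\m U')$. Then $\|\R^*-\I\|_F^2=2\tr(\I-\R_{11})+2\tr(\I-\m P)$. The first term equals $\|(\R-\I)\m V\|_F^2$. Also,
\[
\tr(\I-\m P)\le\tr(\I-\R_{22}\R_{22}')=\|\R_{21}\|_F^2\le\|(\R-\I)\m V\|_F^2 ,
\]
which proves the claim.

\emph{Step 2.} Put $\R_0=-\I$. For $0\le j<k$, obtain $\R_{j+1}$ from $\R_j$ by Step 1, with $\m V$ a basis of the column space of $\G_j$ and all choices made measurably. Then $\R_{j+1}\G_j=\R_j\G_j$, and $\R_j$ depends only on $\G_0,\dots,\G_{j-1}$. Since $\m V\m V'$ is independent of $\R_j$ and has mean $(q/m)\I$,
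\[
\E\|\R_{j+1}-\I\|_F^2\le(3q/m)\,\E\|\R_j-\I\|_F^2 .
\]
As $\|\R_0-\I\|_F^2=4m$, it follows that
\begin{equation}\label{contract}
\E\|(\R_k-\I)\G_k\|_F^2=q\,\E\|\R_k-\I\|_F^2\le4mq(3q/m)^k .
\end{equation}

\emph{Step 3.} Let $\widetilde\G_j=\R_j\G_j$ for $0\le j\le k$ and $\widetilde{\m E}_j=\R_j\m E_j$ for $1\le j\le k$. Each rotation depends only on variables with a smaller index. By rotation invariance, the new variables have the same joint law as the original ones. Generate $P_-$ from the original variables, and generate $P_+$ from the new ones together with $\m E_{k+1}$.

For $j\le k$ we have $\widetilde{\m H}_j=\R_j\m H_j$, because $\widetilde\G_{j-1}=\R_j\G_{j-1}$. Condition on $\G_0,\dots,\G_k$ and $\m E_1,\dots,\m E_k$. The first $k$ observed matrices then have the same law in both constructions and are independent of the last. Since $\widetilde\G_0=-\G_0$, the two versions of the last matrix are Gaussian with equal covariances, and their means differ by $(\R_k-\I)\G_k\m L_{k+1}$. By Pinsker's inequality, the conditional distance is at most $\frac12\lambda^{-1/2}\|\m L_{k+1}\|\,\|(\R_k-\I)\G_k\|_F$. Take expectations and use (\ref{contract}).
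\end{proof}

\section{Proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
(i) Condition on block $0$, and write $\m D=\widehat{\m D}$ and $S=\lfloor T/(8K)\rfloor$. The $Z_b$ are independent. They have mean zero, because $\M=\I$ and $\m D$ has zero diagonal. By (\ref{noise}), $\E|Z_b|^3\le C(w_S\|\m D\|_F^2)^{3/2}$. To bound the variance from below, write
\[
Z_b=\frac1S\sum_{s\in F}\m v_s'\m D\m v_s-\frac1{S^2}\sum_{s\in F,\,t\in F^*}(\dot{\m z}_s'\dot{\m z}_t)\,\m v_s'\m D\m v_t,\qquad\m v_s=\bPi\dot{\m z}_s+\dot{\m u}_s .
\]
Given the covariates, this is a multilinear polynomial in the independent centered variables $\dot u_{is}$, so its distinct monomials are orthogonal. For $s\in F$ and $i<j$, the coefficient of $\dot u_{is}\dot u_{js}$ is $2D_{ij}/S$. For $s\in F$ and $t\in F^*$, the coefficient of $\dot u_{is}\dot u_{jt}$ is $-D_{ij}\dot{\m z}_s'\dot{\m z}_t/S^2$. Since $\E(\dot{\m z}_s'\dot{\m z}_t)^2=n$, we obtain $\E Z_b^2\ge\kappa^{-2}w_S\|\m D\|_F^2$.

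For independent centered variables, the distribution function of the self-normalized sum differs from $\Phi$ by at most an absolute constant times $\sum_b\E|Z_b|^3/(\sum_b\E Z_b^2)^{3/2}$ (Bentkus et al., 1996; Shao, 2005). This ratio is at most $C/\sqrt K$. Averaging over block $0$ proves (i).

(ii) Let $\varepsilon=1+n/T$, and let $\Delta\ge\|\A\|_F$ be as in Lemma \ref{l2}. We may assume that $\Delta\ge C_1\varepsilon$ for a large constant $C_1$, since otherwise the stated bound is at least one when $C\ge C_1^2$. Put $Z_b^*=\ip{\cP\widehat\Sig_0}{\widehat\Sig_b}$. By Lemma \ref{l2},
\[
\Delta^2/(2\kappa^2)\le\E Z_b^*\le\kappa^2\Delta^2 .
\]
By (\ref{noise}), $\nu(\widehat\Sig_0)^2\le C\varepsilon^2/n$ and $\nu(\widehat\Sig_b)^2\le CK^2\varepsilon^2/n$. Lemma \ref{l1}(c) gives
\[
\Var(Z_b^*)\le CK^2(\varepsilon^2\Delta^2/n+\varepsilon^4)\le CK^2\varepsilon^2\Delta^2 .
\]
By Markov's inequality, outside an event of probability at most $CK^2\varepsilon^2/\Delta^2$,
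\[
K^{-1}\sum_b(Z_b^*-\E Z_b^*)^2\le\Delta^4/(16\kappa^4).
\]
In that case the average of the $Z_b^*$ is at least $\Delta^2/(4\kappa^2)$, and their root mean square is at most $2\kappa^2\Delta^2$. In particular $\cP\widehat\Sig_0\ne\m0$, so $Z_b=Z_b^*$ and $\mathcal T\ge\sqrt K/(8\kappa^4)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
Suppose $a_nT/n\to\infty$. Take $K=\lfloor(a_nT/n)^{1/2}\rfloor$, which is eventually at most $T/8$, and reject when $\mathcal T>K^{1/4}$. Both error probabilities tend to zero uniformly by Proposition \ref{p1}. It remains to prove the impossibility statements.

\emph{Step 1: two priors.} Put
\[
m=\lfloor n/4\rfloor,\quad\gamma=\frac1{4\sqrt\kappa},\quad c_0=\frac{\gamma^2}8,\quad\rho=\frac{a_n}{\sqrt{4m}},\quad\tau=\frac{2\rho}{1+\rho^2},
\]
so that $\tau\le\gamma^2/2$. Form two disjoint groups $g=1,2$ of $2m$ individuals, and split each group into two fixed halves. Let $\m w_{gt}\in\mathbb R^{2m}$ be the covariates of the \emph{other} group, centered and multiplied by the inverse square root of their covariance matrix. For $i$ in group $g$, set
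\[
y_{it}=\beta x_{it}+\boldsymbol\psi_i'\m w_{gt}+e_{it}.
\]
For the at most three remaining individuals, set $y_{it}=\beta x_{it}+e_{it}$. The arrays $(\boldsymbol\psi_i)$ and $(e_{it})$ are independent of each other and of the covariates, given the matchings below.

Under $P_0$, all the $\boldsymbol\psi_i\sim N(\m0,\gamma^2\I/(2m))$ and $e_{it}\sim N(0,1)$ are independent. Under $P_1$, draw in each group an independent uniform matching between its two halves, and let $\W$ be the resulting matching matrix. Given $\W$, the variables are jointly Gaussian with the same marginal laws as before. The only covariances that change are, for matched $i$ and $j$,
\[
\Cov(e_{it},e_{jt})=\tau,\qquad\Cov(\boldsymbol\psi_i,\boldsymbol\psi_j)=-\tau\I/(2m).
\]

Given $\W$ and the $\boldsymbol\psi_i$, the data have the form in Lemma \ref{l3}(b). The matrix $\bPsi$ connects only different groups and $\W$ acts within groups, so $\bPsi$ and $\W\bPsi$ have zero diagonals. In each group, the matrix with rows $\boldsymbol\psi_i'$ is a $2m\times2m$ standard Gaussian matrix premultiplied by a matrix of norm at most $\{3\gamma^2/(4m)\}^{1/2}$. The Gaussian matrix has norm at most $3\sqrt{2m}$ with probability tending to one, and then $\|\bPsi\|\le4\gamma\sqrt\kappa=1$. Also $\|\rho\W\|_F=a_n$. Thus, up to prior mass $o(1)$, $P_0$ is a mixture over $H_0$ and $P_1$ is a mixture over $H_1(a_n)$.

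\emph{Step 2: conditioning on the covariates.} The covariates have the same law under $P_0$ and $P_1$, and we condition on them. Let $\G_g$ be the $T\times T$ matrix with entries $\m w_{gs}'\m w_{gt}/(2m)$, and let $\m r_i=(y_{it}-\beta x_{it})_{t\le T}$. Under both laws the two groups are independent, and $\m r_i\sim N(\m0,\I+\gamma^2\G_g)$ for $i$ in group $g$. Under $P_0$ the $\m r_i$ are independent. Under $P_1$, given $\W$, the matched pairs are independent, and each has cross-covariance $\tau(\I-\G_g)$. Its canonical correlations $\varrho_1,\dots,\varrho_T$ are the absolute eigenvalues of
\[
\R_g=\tau(\I+\gamma^2\G_g)^{-1}(\I-\G_g).
\]
They are at most $\tau/\gamma^2\le1/2$.

Now $\m w_{gs}'\m w_{gt}=\m z_s'\m P\m z_t$ for an orthogonal projection $\m P$ of rank $2m$. Hence each entry of $\I-\G_g$ has mean zero and variance at most $C/m$. So $q=\|\R_1\|_F^2+\|\R_2\|_F^2$ satisfies
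\begin{equation}\label{eq}
\E q\le C\tau^2T^2/m\le C(a_nT/n)^2 .
\end{equation}

\emph{Step 3: the hidden matching.} Each group is now an instance of the broken sample problem: two samples of size $m$ are either independent or paired by a uniform hidden matching. Suppose the density of one pair, relative to the product of its marginals, is square integrable, with singular values $1=\lambda_0>\lambda_1\ge\cdots$. Then the null second moment of the full likelihood ratio is the coefficient of $z^m$ in $\prod_{l\ge0}(1-z\lambda_l^2)^{-1}$ (Bai and Hsing, 2005; Jiao et al., 2025, Theorem 1). This coefficient is at most $\prod_{l\ge1}(1-\lambda_l^2)^{-1}$.

By Mehler's formula, the singular values here are $\prod_t\varrho_t^{\alpha_t}$, where the $\alpha_t$ range over the nonnegative integers. Hence $\lambda_1\le1/2$ and $\sum_{l\ge1}\lambda_l^2=\prod_t(1-\varrho_t^2)^{-1}-1$. Apply $(1-x)^{-1}\le e^{2x}$, valid for $0\le x\le1/2$, to both products, and multiply over the two groups. The likelihood ratio $L=dP_1/dP_0$ then satisfies
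\[
\E_0(L^2\mid\m x_1,\dots,\m x_T)\le f(q),\qquad f(q)=\exp\{4(e^{2q}-1)\}.
\]

If $a_nT/n\to0$, then (\ref{eq}) gives $\TV(P_0,P_1)\le\E\min\{1,\sqrt{f(q)-1}\}\to0$, and the hypotheses are indistinguishable. If $a_nT/n$ is bounded along a subsequence, choose $q_0$ with $\Pr(q>q_0)\le1/2$ along it. By the Cauchy-Schwarz inequality, every test $\phi$ satisfies $\E_1\phi\le1/2+\{f(q_0)\E_0\phi\}^{1/2}$. So $\E_0\phi\to0$ and $\E_1\phi\to1$ cannot both hold.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p3}}]
(i) Let $\G=\E(\m v_s\dot{\m x}_s')$ and $\m N=\I-\Lam/\kappa$. Then $\|\m N\|\le\theta=1-\kappa^{-2}$ and
\[
\bPi\bPi'=\G\Lam^{-1}\G'=\kappa^{-1}\sum_{j\ge0}\G\m N^j\G' .
\]
Fix $k\ge1$ and form $2(k+2)$ disjoint index sets of size $\lfloor T/(4k+8)\rfloor$. Using a different set for each, compute one average $\widehat{\m V}$ of $\dot{\m y}_s\dot{\m y}_s'$, two averages $\widehat\G_1,\widehat\G_2$ of $\dot{\m y}_s\dot{\m x}_s'$, and $k-1$ averages $\widehat{\m N}_j$ of $\I-\dot{\m x}_s\dot{\m x}_s'/\kappa$. Put
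\[
\widetilde\Sig_1=\widehat{\m V}-\kappa^{-1}\sum_{j=0}^{k-1}\widehat\G_1\widehat{\m N}_1\cdots\widehat{\m N}_j\widehat\G_2' ,
\]
and compute $\widetilde\Sig_2$ in the same way from the remaining sets.

The mean of $\widetilde\Sig_l$ is $\Sig_l=\M\Om_l\M'$ plus a matrix of spectral norm at most $C\theta^k$. Each product has at most $k+1$ independent factors. So Lemma \ref{l1} gives $n\,\nu(\widetilde\Sig_l)^2\le C_k(1+n/T)^{k+1}$, where $C_k$ depends only on $k$ and $\kappa$. If $T\ge n^{1-1/(k+2)}$, then $\nu(\widetilde\Sig_l)\to0$. By Lemma \ref{l1}(c), the variance of $U=n^{-1}\ip{\cP\widetilde\Sig_1}{\widetilde\Sig_2}$ then tends to zero uniformly.

The mean of $U$ is within $C\theta^k$ of $n^{-1}\ip{\cP\Sig_1}{\cP\Sig_2}$. The latter is zero under $H_0$. By Lemma \ref{l2}, it is at least $\delta/\kappa^2-C/n$ under $H_1(\sqrt{\delta n})$. Let $k$ be the least positive integer with $C\theta^k\le\delta/(4\kappa^2)$, and reject when $U>\delta/(2\kappa^2)$. This test separates the hypotheses. Since $k+2\le C\log(1/\delta)$, (i) follows.

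(ii) Let $k\ge3$ be the largest odd integer with $30^{-k}\ge\delta$, so that $k\ge c\log(1/\delta)$. It suffices to treat $T\le n^{1-3/k}$. Let $\m F$ be the $k\times k$ tridiagonal matrix with $3$ on the diagonal and $1$ next to it. Its eigenvalues lie in $[1,5]$. Its leading principal minors satisfy $d_j=3d_{j-1}-d_{j-2}$, so $2^k\le\det\m F\le3^k$. Because $k$ is odd, $\omega=(\m F^{-1})_{1k}$ equals $1/\det\m F$.

Put $m=\lfloor n/(k+2)\rfloor$. Apply Lemma \ref{l4} with $q=T$ to
\[
\m H_j=\G_{j-1}+\G_j+\m E_j\quad(j\le k),\qquad\m H_{k+1}=(\pm\G_0+\m E_a,\ \G_k+\m E_b).
\]
All noise entries are standard normal. They are independent, except that corresponding entries of $\m E_a$ and $\m E_b$ have correlation $\omega\le1/8$. The lemma gives $\TV(P_+,P_-)^2\le2mT(3T/m)^k=O(1/n)$.

Form disjoint groups $1,\dots,k,a,b$ of $m$ individuals each. The covariates of group $j\le k$ are $\m O_j\m H_j$, with columns indexing periods. All other covariates are independent standard normals. For groups $a$ and $b$, let $y_{it}-\beta x_{it}$ be given by the two parts of $\m H_{k+1}$. For everyone else, let it be independent $N(0,\varsigma^2)$, where $\varsigma^2=2-(\m F^{-1})_{11}\in[1,2]$. The same random map is applied under both signs, so the total variation distance between the two laws of the panel tends to zero.

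Given the rotations, the periods are i.i.d.\ Gaussian, and the eigenvalues of $\Lam$ lie in $[1,5]$. The population regression of $\m y_t-\beta\m x_t$ on $\m x_t$ has a coefficient matrix $\bPsi$ of norm at most one, because the cross-covariance has norm one and $\|\Lam^{-1}\|\le1$. The nonzero entries of $\bPsi$ have rows in groups $a,b$ and columns in groups $1,\dots,k$.

Let $\W$ match the $i$th member of group $a$ with the $i$th member of group $b$. Since $(\m F^{-1})_{11}=(\m F^{-1})_{kk}$, the residual covariance is $\varsigma^2\I+(\omega\mp\omega)\W$. By Lemma \ref{l3}, the sign $+$ gives a process in $H_0$. The sign $-$ gives $\A=\rho\W$ with $\tau=2\omega/\varsigma^2\in[3^{-k},1/4]$ and $\tau/2\le\rho\le\tau$. For large $n$,
\[
\|\A\|_F^2=2m\rho^2\ge\frac{9^{-k}n}{4(k+2)}\ge30^{-k}n\ge\delta n .
\]
This proves (ii). The final assertion follows from (i), and from (ii) applied along a subsequence with $\delta$ small.
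\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p4}}]
(i) By (\ref{noise}) and Lemma \ref{l1}(c), the three brackets in $\widehat d$ converge in probability, uniformly, to $[\m Q,\m Q]$, $[\m Q,\Sig]$ and $[\Sig,\Sig]$. These are bounded. The eigenvalues of $\Sig$ are at least $\kappa^{-1}(1+\kappa)^{-2}$, so $[\Sig,\Sig]\ge c$. Hence $\widehat d-d\to0$ in probability, uniformly, where
\[
d=n^{-1}\min_{h\in\mathbb R}\|\m J(\m Q-h\Sig)\m J\|_F^2 ,
\]
and the minimizer satisfies $|h|\le C$.

If $\Gam=\m0$, then $d=0$. In general, $\m Q-h\Sig=\M(\m B\m B'-h\sigma^2\I)\M'$ has Frobenius norm at least $(1+\kappa)^{-2}\Delta_\Gamma$. Multiplying by $\m J$ on both sides changes it by a matrix of rank at most two and bounded norm. So $\sqrt{nd}\ge(1+\kappa)^{-2}\Delta_\Gamma-C$. The threshold $\delta/\{2(1+\kappa)^4\}$ therefore separates the hypotheses.

(ii) Let $m=n/4$ and $0<\gamma\le1/10$. Apply Lemma \ref{l4} with $k=3$ and $q=2T$. Split $\G_j=(\G_j^{(1)},\G_j^{(2)})$ into two $m\times T$ parts, and take
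\[
\m H_j=\sqrt\gamma\,\big(\G_{j-1}^{(1)}+\G_j^{(2)},\ \G_j^{(1)}-\G_{j-1}^{(2)}\big)+\m E_j,\qquad j=1,\dots,4 .
\]
Corresponding entries of the two parts of $\m E_j$ form independent pairs with variances $1-2\gamma$ and $3-2\gamma$ and covariance $1$. Thus $\lambda=2-\sqrt2-2\gamma>1/3$. Put $\m O_4=\I$, and let the two parts of $\m O_j\m H_j$ be the covariates and the outcomes of group $j$. The lemma gives $\TV(P_+,P_-)^2\le C\gamma T^4/n^2$. Since $T/\sqrt n$ is bounded, we can fix $\gamma$ so that $\TV(P_+,P_-)\le1/2$ for all large $n$. It remains to show that $P_-$ is a mixture over the null and $P_+$ is a mixture over the alternative.

Before rotation, the panel consists of independent copies of a system of four individuals, with
\[
\Var(\m x)=\I,\qquad\Var(\m y)=3\I,\qquad\bPi=\Cov(\m y,\m x)=\I+\gamma\m S .
\]
Here $\m S=\m U-\m U'$, and the nonzero entries of $\m U$ are $U_{12}=U_{23}=U_{34}=1$ and $U_{41}=\pm1$. The residual covariance is $\Sig=3\I-\bPi\bPi'=2\I+\gamma^2\m S^2$. The matrix $\m U$ is orthogonal and $\m U^4=\pm\I$.

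With the sign $-$, we have $\m S^2=-2\I$. Take $\A=\gamma\m S$. Then $\m B=(\I-\A)\bPi=(1+2\gamma^2)\I$, and the structural errors have covariance $(\I-\A)\Sig(\I-\A)'=(1+2\gamma^2)(2-2\gamma^2)\I$. So $\Gam=\m0$.

With the sign $+$, $\W=\m U^2$ is a matching matrix that pairs everyone, $\m S^2=2\W-2\I$, and $\W\m S=-\m S$. Hence $\Sig=(2-2\gamma^2)(\I+\tau\W)$ with $\tau=\gamma^2/(1-\gamma^2)$. Take $\A=\rho\W$ with $\rho$ as in Lemma \ref{l3}(a), so that the structural errors are i.i.d. Then $\m B=\I-\rho\W+\gamma(1+\rho)\m S$ has unit diagonal, and
\[
\m B\m B'=\{(1+\rho^2)\I-2\rho\W\}\{(1+2\gamma^2)\I-2\gamma^2\W\}.
\]
The coefficient of $\W$ in this product is at most $-2\gamma^2$.

In the rotated panel, each $4\times4$ matrix $\X$ above becomes $\m O(\X\otimes\I_m)\m O'$, where $\m O=\mathrm{diag}(\m O_1,\dots,\m O_4)$. This map preserves products, spectral norms and the values on the diagonal, and it multiplies $\|\X^\circ\|_F^2$ by $m$. So Assumptions 1', 2 and 3 hold under both signs, with $\eta_t=0$. We have $\Gam=\m0$ under $P_-$ and $\Delta_\Gamma^2\ge4\gamma^4n$ under $P_+$. The claim follows with $\delta=4\gamma^4$.
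\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probability Theory and Related Fields} 131.
\item Bentkus, V., Bloznelis, M. and G\"otze, F. (1996). A Berry-Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{Journal of Theoretical Probability} 9.
\item Blume, L., Brock, W., Durlauf, S. and Jayaraman, R. (2015). Linear social interactions models. \emph{Journal of Political Economy} 123.
\item Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.
\item Bramoull\'e, Y., Djebbari, H. and Fortin, B. (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics} 150.
\item Breusch, T. and Pagan, A. (1980). The Lagrange multiplier test and its applications to model specification in econometrics. \emph{Review of Economic Studies} 47.
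\item Cai, L., Li, W. and Guo, X. (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.
\item Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19.
\item de Paula, \'A., Rasul, I. and Souza, P. (2025). Identifying network ties from panel data: theory and an application to tax competition. \emph{Review of Economic Studies} 92.
\item Dicker, L. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.
\item Graham, B. (2008). Identifying social interactions through conditional variance restrictions. \emph{Econometrica} 76.
\item Ibragimov, R. and M\"uller, U. (2010). t-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business \& Economic Statistics} 28.
\item Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.
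\item Jung, H. and Liu, X. (2023). Testing for peer effects without specifying the network structure. arXiv:2306.09806, version of October 2025.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems} 31.
\item Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. \emph{Journal of Political Economy} 131.
\item Manresa, E. (2016). Estimating the structure of social interactions using panel data. Working paper.
\item Manski, C. (1993). Identification of endogenous social effects: the reflection problem. \emph{Review of Economic Studies} 60.
\item Rose, C. (2017). Identification of peer effects through social networks using variance restrictions. \emph{Econometrics Journal} 20.
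\item Shao, Q.-M. (2005). An explicit Berry-Esseen bound for Student's t-statistic via Stein's method. In \emph{Stein's Method and Applications}. Singapore University Press.
\item Sz\'ekely, G. and Rizzo, M. (2014). Partial distance correlation with methods for dissimilarities. \emph{Annals of Statistics} 42.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory of Probability and Its Applications} 5.
\item Zeng, Y. (2026). Estimation and inference for peer effects under conditional random assignment. arXiv:2608.16468.
\end{list}

\end{document}
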